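\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\PoS}{\operatorname{PoS}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{A Parity Proof of the $H_{n/2}+\epsilon$ Bound on the Price of Stability
of Undirected Network Design Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network design game, each of $n$ players connects two terminals of a graph
by a path, and the cost of each edge is split equally among its users.
Mamageishvili, Mihal\'ak and Montemezzani proved that in undirected graphs the
price of stability is at most $H_{n/2}+\epsilon$ for every $\epsilon>0$ and all
sufficiently large $n$, where $H_k$ is the $k$-th harmonic number. Most of their
proof is a case analysis of the shape of an optimal network. An asymptotically
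stronger bound has since been obtained by means of multicommodity flows and
randomized rounding. We give a one-page, self-contained proof of the
$H_{n/2}+\epsilon$ bound. It replaces the case analysis by a count of degrees
modulo two, and it uses no structural property of the optimal network.
\end{abstract}

\section{Introduction}

The network design game of Anshelevich et al.~\cite{original} models a network
that is built and paid for by its selfish users. There are $n$ players and a
graph with costs on the edges. Player $i$ selects a path between her terminals
$s_i$ and $t_i$, and all users of an edge contribute equally to its cost. The
selected paths form a Nash equilibrium if nobody can save by changing only her
own path.

An equilibrium may cost $n$ times as much as a cheapest network connecting all
terminal pairs, but there is always one that does far better. The \emph{price
of stability} measures this: it is the cost of a cheapest equilibrium divided by
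the optimal cost. The standard tool for bounding it is Rosenthal's potential
function~\cite{rosenthal}, whose minimizers are equilibria. Comparing the
potential of a minimizer with that of an optimum gives the bound
$H_n=1+\frac12+\dots+\frac1n$, which cannot be improved in directed
graphs~\cite{original}.

In undirected graphs the true value is unknown. The best lower bound,
$348/155\approx2.245$, is due to Bil\`o et al.~\cite{lowerbounds}.
Christodoulou et al.~\cite{23players} and Bil\`o and Bove~\cite{bilobove} went
below $H_n$ for three players, and Disser et al.~\cite{disser} did so for every
$n\ge2$, by a factor of $1-\Theta(1/n^4)$. Mamageishvili, Mihal\'ak and
Montemezzani~\cite{mmm} then proved the bound $H_{n/2}+\epsilon$ for large $n$.
Recently, Mamageishvili~\cite{rerouting} proved the much stronger bound
$O((\log\log n)^2)$. This implies the theorem of~\cite{mmm}, but by a longer
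route, which passes through Chernoff bounds for the cuts of the optimal forest,
the flow-cut gap for multicommodity flows, and randomized path rounding. The
same paper has an elementary proof of an $O(\log\log n)$ bound for the special
case of a common target, improving on Li~\cite{multicast}.

In this paper we give a short proof of the theorem of~\cite{mmm}, for arbitrary
terminal pairs. We keep the plan of~\cite{mmm}, which extends that
of~\cite{bilobove}: a potential minimizer $N$ is compared with an optimum $O$
and with $n$ further strategy profiles, in the $i$-th of which everybody may use
the equilibrium path $N_i$ of player~$i$. The difficulty in~\cite{mmm} lies in
constructing these profiles and counting the users of each edge. This is done
separately for an optimal tree with an edge common to all players, for any other
tree, and for a disconnected forest. It involves three kinds of routes and an
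inspection of the positions of four terminals relative to an edge.

Our observation is that the routes never have to be described. For reasons of
parity, the symmetric difference of the three paths $O_j$, $O_i$ and $N_i$
always connects the terminals of player $j$, and any path inside it will do.
The users of an edge are then bounded by counting pairs of players, and the term
$H_{n/2}$ comes from the inequality $2l(n-l)\le n^2/2$ and concavity. This also
removes the two extremal problems for harmonic sums that are solved
in~\cite{mmm}.

The tools themselves are not new. When the optimum has an edge common to all
players, explicit detours that use $N_i$ and avoid the rest of $O_i\cap O_j$
appear in~\cite{disser,mmm}, following~\cite{23players}. The parity fact is a
basic one from the theory of $T$-joins (see~\cite[Chapter~29]{schrijver}), and
concavity of the harmonic numbers is used to average over reroutings
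in~\cite{rerouting} as well. Everything we need is proved below.

\section{Preliminaries}

A \emph{Shapley network design game} with $n\ge2$ players consists of a finite
undirected graph $(V,E)$, edge costs $c_e\ge0$, and terminals $s_i,t_i\in V$ for
$i=1,\dots,n$. We regard paths as sets of edges. A \emph{strategy profile} is a
tuple $P=(P_1,\dots,P_n)$ in which $P_i$ is a simple $s_i$-$t_i$ path. Let
$k_e(P)$ be the number of players $i$ with $e\in P_i$, and let
$E(P)=P_1\cup\dots\cup P_n$. Player $i$ pays $\sum_{e\in P_i}c_e/k_e(P)$, and
these payments add up to the \emph{social cost}
$\cost(P)=\sum_{e\in E(P)}c_e$.

A \emph{social optimum} is a profile of least social cost. A \emph{Nash
equilibrium} is a profile in which no player can lower her payment by replacing
her path. We write $\PoS(n)$ for the least factor such that every game with $n$
players has a Nash equilibrium whose social cost is within that factor of the
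optimum.

As in~\cite{mmm}, harmonic numbers with a real index $x\ge0$ are defined by
\[
  H_x=\int_0^1\frac{1-t^x}{1-t}\,dt .
\]
Thus $H_0=0$ and $H_k=1+\frac12+\dots+\frac1k$ for integers $k\ge1$. For each
$t\in(0,1)$ the integrand is increasing and concave in $x$, and hence so is
$H_x$. Moreover, $H_n-H_{n/2}\le1$, because $H_n-H_{\lfloor n/2\rfloor}$ is a
sum of $\lceil n/2\rceil$ terms, each at most $1/\lceil n/2\rceil$.

The \emph{potential} of a profile $P$ is
\[
  \Phi(P)=\sum_{e\in E}H_{k_e(P)}\,c_e .
\]
When a player joins or leaves an edge, the term of that edge changes by exactly
her share of its cost. A profile $N$ minimizing $\Phi$ is therefore a Nash
equilibrium~\cite{rosenthal}. If $O$ is a social optimum, then, as
in~\cite{original},
\begin{equation}\label{eq:basic}
  \cost(N)\le\Phi(N)\le\Phi(O)\le H_n\cost(O).
\end{equation}

\section{The $H_{n/2}+\epsilon$ upper bound}

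We prove the theorem of~\cite{mmm} with an explicit error term.

\begin{theorem}\label{mainthm}
In an undirected Shapley network design game with $n\ge2$ players, let $N$ be
any minimizer of the potential and $O$ any social optimum. Then
\[
  \cost(N)\le\left(H_{n/2}+\frac1{H_n}+\frac{H_n^2}{n}\right)\cost(O).
\]
In particular, for every $\epsilon>0$ there is an $n(\epsilon)$ such that
$\PoS(n)\le H_{n/2}+\epsilon$ for all $n\ge n(\epsilon)$.
\end{theorem}

The first lemma below supplies the paths of $n$ profiles $S^1,\dots,S^n$. The
second averages the inequalities $\Phi(N)\le\Phi(S^i)$, and the theorem follows
by combining this average with~\eqref{eq:basic}. We write $\sd$ for symmetric
difference and
\[
  L=\frac1n\sum_{i=1}^n\sum_{e\in N_i}c_e=\sum_{e\in E(N)}\frac{k_e(N)}{n}\,c_e
\]
for the average length of a path of $N$.

\begin{lemma}\label{paritylemma}
For all players $i$ and $j$, the edge set $N_i\cup(O_i\sd O_j)$ contains an
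$s_j$-$t_j$ path.
\end{lemma}

\begin{proof}
Assume $s_j\ne t_j$, as otherwise the empty path will do. Consider the subset
$F=N_i\sd O_i\sd O_j$. Degrees add modulo two under symmetric difference, and
the paths $N_i$ and $O_i$ have the same ends. Hence the vertices of odd degree
in $F$ are those of $O_j$, namely $s_j$ and $t_j$. Each connected component of
$(V,F)$ has an even number of such vertices, so $s_j$ and $t_j$ lie in the same
component.
\end{proof}

\begin{lemma}\label{averagelemma}
$\Phi(N)\le H_nL+H_{n/2}\cost(O)$.
\end{lemma}

\begin{proof}
For each $i$, Lemma~\ref{paritylemma} gives a profile $S^i$ with
$S^i_j\subseteq N_i\cup(O_i\sd O_j)$ for all $j$. Let $m_i(e)$ be the number of
players $j$ with $e\in O_i\sd O_j$, which is zero for $e\notin E(O)$. In $S^i$,
an edge of $N_i$ has at most $n$ users, and any other edge $e$ has at most
$m_i(e)$. Therefore
\begin{equation}\label{eq:single}
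  \Phi(N)\le\Phi(S^i)\le H_n\sum_{e\in N_i}c_e+\sum_{e\in E(O)}H_{m_i(e)}\,c_e .
\end{equation}
Fix an edge $e$ and let $l=k_e(O)$. The sum $\sum_i m_i(e)$ counts the ordered
pairs of players of whom exactly one uses $e$ in $O$, so it equals
$2l(n-l)\le n^2/2$. Since $H$ is concave and increasing,
\[
  \frac1n\sum_{i=1}^nH_{m_i(e)}\le H_{2l(n-l)/n}\le H_{n/2}.
\]
Averaging~\eqref{eq:single} over $i$ now proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
For $1\le k\le n$, concavity of $H$ gives
\begin{equation}\label{eq:chord}
  H_k-1\;\ge\;\frac{k-1}{n-1}\,(H_n-1)\;\ge\;\frac kn\,(H_n-1)-\frac{H_n}{n}.
\end{equation}
Put $k=k_e(N)$, multiply by $c_e$, and sum over $e\in E(N)$. This yields the
first line below, and the third line follows from Lemma~\ref{averagelemma}
and~\eqref{eq:basic}:
\begin{align*}
  \cost(N)
  &\le\Phi(N)-(H_n-1)L+\frac{H_n}{n}\cost(N)\\
  &=\Bigl(1-\frac1{H_n}\Bigr)\bigl(\Phi(N)-H_nL\bigr)
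     +\frac{\Phi(N)}{H_n}+\frac{H_n}{n}\cost(N)\\
  &\le\left(\Bigl(1-\frac1{H_n}\Bigr)H_{n/2}+1+\frac{H_n^2}{n}\right)\cost(O)\\
  &=\left(H_{n/2}+\frac{H_n-H_{n/2}}{H_n}+\frac{H_n^2}{n}\right)\cost(O).
\end{align*}
As $H_n-H_{n/2}\le1$, the first claim follows. The second holds because $N$ is a
Nash equilibrium and $H_n=\Theta(\log n)$, so that $1/H_n+H_n^2/n\to0$.
\end{proof}

\paragraph{Remark.}
The proof in~\cite{mmm} passes through the bound
$\frac{n+x}{n+x-H_n}H_{(n+x)/2}$, where $x=\frac{n-H_n}{H_n-1}$. Our argument
recovers this bound too, for every $n\ge2$, if we sum only the first inequality
of~\eqref{eq:chord}. With
$p=\frac{n}{n+x}=\frac{n(H_n-1)}{(n-1)H_n}\in(0,1)$, we then get
\[
  \frac{n-H_n}{n-1}\cost(N)\le\Phi(N)-pH_nL
  \le\bigl(pH_{n/2}+(1-p)H_n\bigr)\cost(O)\le H_{(n+x)/2}\cost(O).
\]
The last step uses concavity and $1-\frac p2\le\frac1{2p}$, and the factor on
the left equals $\frac{n+x-H_n}{n+x}$.

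\section{Conclusion}

We have derived the $H_{n/2}+\epsilon$ bound for large $n$ from the handshake
lemma and the concavity of the harmonic numbers. The graph enters only through
Lemma~\ref{paritylemma}, which is thus the one place where the absence of edge
directions matters. The proof of that lemma applies equally to the symmetric
difference of $O_j$ with any number of the sets $N_i\sd O_i$. We do not know
whether this freedom leads to a comparably short proof of a sublogarithmic bound
such as that of~\cite{rerouting}.

\end{document}
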